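# ENVELOPES AND RANDOM ENTROPIES IN THE STRONG LAW FOR U-PROCESSES

Claude

*Autonomous unpublished manuscript*

The uniform strong law of large numbers for U-processes of any order $m$ is characterized without a moment assumption on the envelope. The index class is assumed to be measurable and to consist of symmetric integrable kernels, with finite envelope and bounded means. The law holds if and only if the random entropy condition of Arcones and Giné holds together with an integrability condition on sections. The latter is equivalent to almost sure boundedness of the process, and for $m\ge2$ it is strictly weaker than integrability of the envelope. For countable classes with integrable envelope, it is also shown that the usual $L_1$ entropy condition is necessary and sufficient for the strong law to hold under every bounded change of density. As an application, the exact integral test is found for a weighted empirical distribution function of products of two uniform variables.

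*Key words and phrases.* U-process, uniform law of large numbers, envelope, metric entropy, exchangeable array.

## 1. Introduction.

Let $\{X_i\}$ be the coordinates of $(S,\mathscr S,P)^{\mathbb N}$. Let $\mathscr F$ be a class of symmetric $P^m$-integrable functions on $S^m$, with envelope $F=\sup_{f\in\mathscr F}|f|$. Write $I_m^n$ for the set of $m$-tuples of distinct elements of $[n]=\{1,\dots,n\}$, and consider the U-process

$$U_nf=\frac{(n-m)!}{n!}\sum_{I_m^n}f(X_{i_1},\dots,X_{i_m}),\qquad f\in\mathscr F.$$

We say that $\mathscr F$ satisfies the LLN if $\sup_{f\in\mathscr F}|U_nf-P^mf|\to0$ a.s. Let $R_{n,i}f$ be the average of the terms of this sum that have $i_1=i$. Let $\tilde N_n(\varepsilon)$ and $N_n(\varepsilon)$ be the $\varepsilon$-covering numbers of $\mathscr F$ for the respective random pseudodistances

$$\tilde e_n(f,g)=\frac1n\sum_{i=1}^n|R_{n,i}(f-g)|,\qquad e_n(f,g)=U_n|f-g|.$$

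Arcones and Giné [(1993), Theorem 3.1] proved that, *provided $P^mF<\infty$*, the LLN is equivalent to

$$n^{-1}\log\tilde N_n(\varepsilon)\to0\quad\text{in outer probability for all }\varepsilon>0.\tag{1.1}$$

The proviso is kept in de la Peña and Giné [(1999), Theorem 5.2.2] and in the extension to exchangeable arrays by Davezies, D'Haultfœuille and Guyonvarch (2021). For $m=1$ it costs nothing, since the LLN implies it [Giné and Zinn (1984), Talagrand (1987)]. For $m\ge2$ it excludes classes that do satisfy the LLN. The main purpose of this article is to replace it by a condition that is necessary.

For a single kernel, Giné and Zinn (1992a) found that the natural moment conditions in strong laws are not necessary. Zhang (1999) and Latała and Zinn (2000) then obtained exact conditions for a nonnegative or completely symmetrized real kernel. We use the section argument of Latała and Zinn. Their reduction to sums of squares, however, is not available for a supremum norm, and our kernels are not symmetrized. Each of our kernels is integrable, so the difficulty lies entirely in the uniformity.

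We need some notation to state the condition. Put $h(x)=(f(x))_{f\in\mathscr F}$ and let $\|\cdot\|$ be the norm of $l^\infty(\mathscr F)$, so that $\|h\|=F$. Let $\{X_i^{(r)}\}$, $r\le m$, be independent copies of $\{X_i\}$. For $K\subset[m]$, $x\in S^K$ and $g\colon S^m\to l^\infty(\mathscr F)$, set

$$D_ng(x)=n^{-|K^c|}\sum_{\mathbf i\in[n]^{K^c}}g(x,\mathbf X_{\mathbf i}),\qquad \mathbf X_{\mathbf i}=(X^{(r)}_{i_r})_{r\in K^c}.$$

This is the decoupled average of the section of $g$ at $x$. We write $D_ng$ when $K=\varnothing$.

**Condition (E).** There is a measurable partition $\{A_I\}$ of $S^m$, indexed by the nonempty sets $I\subset[m]$ and with empty pieces allowed, such that each function

$$F_I(x)=\inf_{n\ge1}\Big\{n^{|I|}+E\big\|D_n(h1_{A_I})(x)\big\|\Big\},\qquad x\in S^I,\tag{1.2}$$

is $P^I$-integrable.

Since $F_{[m]}=1+F1_{A_{[m]}}$, condition (E) holds whenever $P^mF<\infty$, and the two conditions agree if $m=1$. Our main result, Theorem 4.1, is that *the LLN holds if and only if* (E) *and* (1.1) *hold*.

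A second question concerns the simpler entropy condition

$$n^{-1}\log N_n(\varepsilon)\to0\quad\text{in probability for all }\varepsilon>0.\tag{1.3}$$

Arcones and Giné [(1993), Corollary 3.2 and the example after it] showed that, when $P^mF<\infty$, (1.3) is sufficient for the LLN but not necessary. Theorem 5.1 gives a converse for countable classes with $P^mF<\infty$. Condition (1.3) holds exactly when the LLN holds under every law with a bounded $P$-density. If (1.3) fails, the LLN holds only for a nowhere dense set of such densities. Distribution-free relations between uniform convergence and packing for classes of hypergraphs are studied by Coregliano and Malliaris (2024, 2025).

Section 2 collects the inequalities we need. Section 3 shows that (E) is equivalent to a.s. boundedness of the process and to a series test that involves no choice of partition. Sections 4 and 5 contain the two theorems just described, and Section 6 gives examples.

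*Standing assumptions.* Throughout, the functions in $\mathscr F$ are symmetric and integrable, $F$ is finite everywhere and $\|P^mh\|<\infty$. The class is also *measurable*, by which we mean image admissible Suslin [Dudley (1984), Section 10]; countable classes qualify. The norms occurring below are then universally measurable and Fubini's theorem applies to them. Auxiliary sets and functions are allowed to be universally measurable. A *kernel* is an $l^\infty(\mathscr F)$-valued function obtained from $h$ by taking sections, multiplying by measurable scalar functions and centering. The letter $C$ denotes constants that depend only on $m$, and $\mathbb D=\{1,2,4,\dots\}$.

## 2. Preliminaries.

Attach an independent Rademacher sign to every observation, in both the ordinary and the decoupled samples. Let $\sigma g$ denote $g$ multiplied by the mean of the signs of its $m$ arguments, and put

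$$r_n(g)=E_\varepsilon\|U_n(\sigma g)\|.$$

If $g$ is symmetric, then $U_n(\sigma g)=n^{-1}\sum_i\varepsilon_iR_{n,i}g$.

**LEMMA 2.1.** (a) *For any kernel $g$, $E\|D_Ng(x)\|$ is nonincreasing in $N$.*

(b) *$P^m\|g\|\le(3N)^mE\|D_Ng\|$ and $E\|D_N(\sigma g)\|\le6E\|D_Ng\|$.*

(c) *If $g_N$ are kernels with $b=\sum_NE\|D_Ng_N\|<\infty$, then a.s.*

$$\limsup_n\sum_{N\le n/m}\|U_ng_N\|\le b,\qquad\limsup_n\sum_{N\le n/m}r_n(g_N)\le6b.$$

PROOF. (a) $D_{N+1}g(x)$ is an average of copies of $D_Ng(x)$.

(b) Let $S_k$ be the partial sums of i.i.d. vectors $Y_i$, with $E\|S_N\|<\infty$. Then $E\|Y_1\|<\infty$ by Fubini's theorem. For $k\le N$, Jensen's inequality gives

$$E\|S_k\|\le E\|S_N-ES_N\|+\|ES_N\|\le3E\|S_N\|.$$

Separating the two signs gives $E\|\sum_{i\le N}\varepsilon_iY_i\|\le6E\|S_N\|$. Both assertions follow by applying these bounds to one sample at a time, conditionally on the others.

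(c) Compute $D_Ng_N$ from the first $m$ blocks of length $N$ of $\{X_i\}$, and call its norm $Z_N$. If $mN\le n$, averaging $D_Ng_N$ over the permutations of $X_1,\dots,X_n$ gives $U_ng_N$. The first sum is therefore at most $E(\sum_NZ_N\mid\mathscr S_n)$, where $\mathscr S_n$ is the $\sigma$-algebra of events invariant under these permutations. This tends to $b$ a.s., by reversed martingale convergence and the Hewitt–Savage law. For the second sum, use $E_\varepsilon\|D_N(\sigma g_N)\|$ in place of $Z_N$ and apply (b). □

For symmetric $g$ and finite $B\subset\mathbb N$, let $T(B)$ be the sum of $g((X_i)_{i\in e})$ over the $m$-subsets $e$ of $B$. For disjoint $B_0,\dots,B_m$, inclusion–exclusion gives the familiar polarization identity

$$\sum_{B_1\times\dots\times B_m}g(X_{i_1},\dots,X_{i_m})=\sum_{J\subset[m]}(-1)^{m-|J|}\,T\Big(B_0\cup\bigcup_{j\in J}B_j\Big).\tag{2.1}$$

On kernels with $P^m\|g\|<\infty$, define the seminorm $\gamma(g)=\lim_NE\|D_Ng\|$, and write $\bar g=g-P^mg$. The next lemma is a version of the symmetrization step of Arcones and Giné.

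**LEMMA 2.2.** *Let $g$ be a symmetric kernel with $P^m\|g\|<\infty$. Then:*

(a) *$\limsup_n\|U_n\bar g\|\le\gamma(\bar g)$ and $\limsup_nr_n(g)\le6\gamma(\bar g)$ a.s.*

(b) *$\gamma(\bar g)\le C\limsup_nE\|U_n\bar g\|$ and $\gamma(\bar g)\le C\limsup_nEr_n(g)$.*

PROOF. Part (a) follows from Lemma 2.1(c) with a single term, since $r_n(P^mg)\le n^{-1/2}\|P^mg\|$. The first bound in (b) follows from (2.1) with $B_0=\varnothing$ and $|B_j|=N$ for $j\ge1$. In the same way, $\gamma(\sigma g)\le C\limsup_nEr_n(g)$.

Now $D_N$ is a product of $m$ independent empirical measures. Replace them by $P$ one at a time, and use Jensen's inequality and ordinary symmetrization. With $\varepsilon^{(r)}$ the sign of the $r$th argument, this gives

$$E\|D_N\bar g\|\le2\sum_{r=1}^mE\|D_N(\varepsilon^{(r)}g)\|\le2m^2E\|D_N(\sigma g)\|.$$

The last step is Jensen's inequality in the other signs. □

A *box* is a product of intervals of integers. For $x\in S^K$ let

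$$M_ng(x)=\max\Big\{\Big\|\sum_{\mathbf i\in B}g(x,\mathbf X_{\mathbf i})\Big\|\colon B\subset[n]^{K^c}\text{ a box}\Big\}.$$

When $K^c=\varnothing$ this is $\|g(x)\|$. We need to pass from quantiles of these variables to their means. The following proposition is related to Giné and Zinn (1992b). Its proof adapts to subadditive functions of boxes the iteration that Giné, Latała and Zinn [(2000), Section 2] use for nonnegative kernels.

**PROPOSITION 2.3.** *There are constants $1>\kappa_0\ge\kappa_1\ge\dots>0$ with the following property. Let $g$ be a kernel on $S^d$ and let $u>0$. If $\Pr\{M_ng(x)>u\}\le\kappa_d$ for all $K\subset[d]$ and all $x\in S^K$, then $EM_ng\le2u$.*

PROOF. A *box function* is a family of bounded nonnegative random variables $\Phi(B)$, indexed by the boxes $B=B_1\times\dots\times B_d\subset[n]^d$, such that:

- $\Phi(B)$ depends only on the $X^{(r)}_i$ with $i\in B_r$, $r\le d$;
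- $\Phi$ is increasing in $B$, and $\Phi(\varnothing)=0$;
- $\Phi$ is subadditive when one side of a box is cut into two intervals.

Let $E_J$ denote integration in the samples indexed by $J$. Say that $\Phi$ has *size at most $a$* if $E_{K^c}\Phi(\{\mathbf i\}\times[n]^{K^c})\le a$ everywhere, for all $K\subset[d]$ and $\mathbf i\in[n]^K$. We claim that in this case

$$E\Phi([n]^d)^2\le c_da^2,\tag{2.2}$$

where $c_d$ depends only on $d$.

First consider any box function with $d=1$, and put $Z=\Phi([n])$ and $Z'=\max_i\Phi(\{i\})$. Following Hoffmann-Jørgensen, stop at the first $j$ with $\Phi([j])>s$. Then $Z\le s+Z'+\Phi((j,n])$, and independence gives

$$\Pr\{Z>3s\}\le(\Pr\{Z>s\})^2+\Pr\{Z'>s\}.$$

Multiply by $18s$, use $s\Pr\{Z>s\}\le EZ$, and integrate:

$$EZ^2\le18(EZ)^2+9E(Z')^2.\tag{2.3}$$

We prove (2.2) by induction, the case $d=0$ being trivial. Let $Z_k=\max_{\mathbf i\in[n]^k}\Phi(\{\mathbf i\}\times[n]^{d-k})$, so that $Z_k\le Z_0$ and $Z_d\le a$. Conditionally on all samples except the $(k+1)$th, apply (2.3) to $B\mapsto\max_{\mathbf i}\Phi(\{\mathbf i\}\times B\times[n]^{d-k-1})$. This gives

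$$EZ_k^2\le18E(E_{\{k+1\}}Z_0)^2+9EZ_{k+1}^2.$$

Setting the $(k+1)$th side equal to $[n]$ and applying $E_{\{k+1\}}$ turns $\Phi$ into a box function of dimension $d-1$ and size at most $a$. So the first term on the right is at most $18c_{d-1}a^2$, and iteration in $k$ proves (2.2).

The proposition also follows by induction on $d$. The hypothesis for $K=[d]$ gives $\|g\|\le u$, which settles $d=0$. For $d\ge1$, the induction hypothesis gives $EM_ng(x)\le2u$ whenever $K\neq\varnothing$. Suppose that $a=EM_ng>2u$. The box function $\Phi(B)=\max_{B'\subset B}\|\sum_{B'}g(\mathbf X_{\mathbf i})\|$, with $B'$ ranging over boxes, then has size at most $a$. By (2.2) and the Paley–Zygmund inequality, $\Pr\{M_ng>a/2\}\ge1/(4c_d)$. This is a contradiction if $\kappa_d<1/(4c_d)$. □

We will use two further known inequalities. The first is that of Etemadi (1985) for partial sums of independent random vectors:

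$$\Pr\Big\{\max_{k\le n}\|S_k\|>3u\Big\}\le3\max_{k\le n}\Pr\{\|S_k\|>u\}.\tag{2.4}$$

The second is the Sudakov minoration for Rademacher processes.

**PROPOSITION 2.4** [Ledoux and Talagrand (1991), Theorem 4.15]. *There is a numerical constant $L$ with the following property. Let $T\subset\mathbb R^n$ be bounded, let $r=E\sup_{t\in T}|\sum\varepsilon_it_i|$ and let $u>0$. Then $T$ is covered by at most $\exp(L^2r^2/u^2)$ translates of $LrB_1^n+uB_2^n$, where $B_p^n$ is the unit ball of $l_p^n$.*

## 3. Almost sure boundedness of U-processes.

Put $\eta=2^{-3m-3}\kappa_m$ and let $t>0$. For $K\ne\varnothing$, call $x\in S^K$ *$n$-heavy* if

$$\Pr\{M_nh(x)>tn^m\}>\eta^{m+1-|K|}.$$

For $K=[m]$ this means that $F(x)>tn^m$. Let $H_{J,n}$ be the set of $n$-heavy $x\in S^J$ such that no restriction $x_K$, $\varnothing\ne K\subsetneq J$, is $n$-heavy. For $K\subset J$ and $x\in S^K$, put

$$\mu_{J,n}(x)=n^{|J\setminus K|}P^{J\setminus K}\{y\colon(x,y)\in H_{J,n}\}.$$

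In particular, $K=\varnothing$ gives $\mu_{J,n}=n^{|J|}P^J(H_{J,n})$. The second moment argument in the next proof is that of the Section Lemma of Latała and Zinn (2000).

**LEMMA 3.1.** *If $\varnothing\neq K\subsetneq J$, then $\mu_{J,n}(x)\le2^{m+1}\eta$ for every $x\in S^K$. If $\Pr\{M_nh>tn^m\}\le\eta^m/2$, then*

$$\mu_{J,n}\le2^{m+1}\eta^{-m}\Pr\{M_nh>tn^m\}.$$

PROOF. We use downward induction on $|K|$, ending with $K=\varnothing$. Let $Z$ count the $\mathbf j\in[n]^{J\setminus K}$ with $(x,\mathbf X_{\mathbf j})\in H_{J,n}$. Put $\mu=EZ=\mu_{J,n}(x)$ and $p=\Pr\{Z>0\}$.

On every proper extension of $x$ we have $\mu_{J,n}\le1$, either by induction or, on $S^J$, trivially. Group the pairs $\mathbf j,\mathbf j'$ according to the set of coordinates where they agree. This gives $EZ^2\le\mu^2+2^m\mu$. Hence $p\ge\mu/(\mu+2^m)$, and so $\mu\le2^{m+1}p$ if $p\le1/2$.

Next, $M_nh(x)\ge M_nh(x,\mathbf X_{\mathbf j})$ for every $\mathbf j$. Conditioning on the samples indexed by $J\setminus K$, we get

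$$\eta^{m+1-|J|}\,p\le\Pr\{M_nh(x)>tn^m\}.$$

Suppose $K\ne\varnothing$. If $x$ is $n$-heavy, then $\mu=0$. If it is not, the last display gives $p\le\eta$. This proves the first assertion. For $K=\varnothing$ the same display gives the second. □

**THEOREM 3.2.** *Under the standing assumptions, the following are equivalent:*

(a) *$\sup_n\|U_nh\|<\infty$ a.s.*

(b) *For some $t>0$, $\sum_{n\in\mathbb D}n^{|J|}P^J(H_{J,n})<\infty$ for every nonempty $J\subset[m]$.*

(c) *Condition* (E) *holds.*

(d) *For every $\delta>0$ there is a symmetric measurable $w\colon S^m\to[0,1]$ such that $wF$ is bounded and the kernel $h'=(1-w)h$ satisfies*

$$\|P^mh'\|\le\delta,\qquad\limsup_n\|U_nh'\|\le\delta\ \text{ a.s.},\qquad\limsup_nr_n(h')\le\delta\ \text{ a.s.}$$

PROOF. (a) ⇒ (b). By Lemma 3.1, it suffices to find $t$ such that

$$\sum_{n\in\mathbb D}\Pr\{M_nh>tn^m\}<\infty.\tag{3.1}$$

By the Hewitt–Savage law, $\limsup_n\|U_nh\|$ is a.s. equal to a finite constant $c$. Put $t_0=2^m(c+1)(2m)^m$. For each $n\in\mathbb D$, choose $k_{n,1},\dots,k_{n,m}\in[n]$ so as to maximize

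$$p_n=\Pr\Big\{\Big\|\sum_{\mathbf i\in[k_{n,1}]\times\dots\times[k_{n,m}]}h(\mathbf X_{\mathbf i})\Big\|>t_0n^m\Big\}.$$

Divide $\mathbb N$ into consecutive intervals $B_{n,1},\dots,B_{n,m}$, $n=1,2,4,\dots$, of these lengths. Let $B_{n,0}$ be the union of the intervals of the earlier stages.

Fix $J\subset[m]$. The sets $B_{n,0}\cup\bigcup_{j\in J}B_{n,j}$, $n\in\mathbb D$, are initial segments of one nonrandom rearrangement of $\mathbb N$. Their cardinalities tend to infinity and are at most $2mn$. The rearranged sample is again i.i.d., so a.s. the corresponding sums $T(\cdot)$ eventually have norm at most $(c+1)(2mn)^m$.

By (2.1), the sum of $h$ over $B_{n,1}\times\dots\times B_{n,m}$ therefore has norm at most $t_0n^m$ eventually, a.s. These sums are independent for different $n$, so $\sum p_n<\infty$ by the Borel–Cantelli lemma.

Apply (2.4) in each of the $m$ directions in turn, taking as norm the maximum over the indices not yet treated. Every sum over a box is a signed sum of at most $2^m$ sums over boxes $[k_1]\times\dots\times[k_m]$. Hence $\Pr\{M_nh>6^mt_0n^m\}\le3^mp_n$, and (3.1) follows.

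(b) ⇒ (c). Choose $n_0\in\mathbb D$ such that $\mu_{J,n}\le\eta$ for all $J$ and all dyadic $n\ge n_0$. Order the pairs $(n,J)$, with $n\ge n_0$ dyadic, first by $n$ and then by a fixed ordering of the sets $J$. Say that $x\in S^m$ *meets* $(n,J)$ if $x_J\in H_{J,n}$.

Let $A_{I,n}$ be the set of points for which $(n,I)$ is the last pair met. Let $A'$ be the set of points that meet either no pair or infinitely many. The points that meet infinitely many form a null set by (b), and those that meet none satisfy $F\le tn_0^m$. Put $A_I=\bigcup_nA_{I,n}$, and add $A'$ to $A_{[m]}$.

Fix $(n,I)$ and $y\in H_{I,n}$, and let $g=h1_{A_{I,n}}$. We check the hypothesis of Proposition 2.3 for $g(y,\cdot)$, with sample size $2n$ and $u=t(2n)^m$. Let $K\supset I$ and let $x\in S^K$ extend $y$.

If $x_J\in H_{J,n'}$ for a later pair $(n',J)$ with $J\subset K$, then $g(x,\cdot)=0$ and there is nothing to check. Otherwise $x$ is not $2n$-heavy, because a heavy point has a minimal heavy restriction. Thus $\Pr\{M_{2n}h(x)>u\}\le\eta$. Moreover, $g$ and $h$ agree at all the points $(x,\mathbf X_{\mathbf i})$, $\mathbf i\in[2n]^{K^c}$, unless one of these points meets a later pair with $J\not\subset K$. By Lemma 3.1 and the choice of $n_0$, this has probability at most

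$$\sum_{J\not\subset K}\ \sum_{n'\in\mathbb D,\ n'\ge n}\Big(\frac{2n}{n'}\Big)^{|J\setminus K|}\mu_{J,n'}(x_{J\cap K})\le2^m\cdot2^{m+1}\cdot2^{m+1}\eta.$$

Therefore $\Pr\{M_{2n}g(x)>u\}\le2^{3m+3}\eta=\kappa_m$. Proposition 2.3 now gives

$$E\|D_{2n}g(y)\|\le2t(2n)^{|I|}.$$

For any $y\in S^I$, the section of $A_{I,n}$ at $y$ can be nonempty only if $n$ is the largest dyadic integer with $y\in H_{I,n}$. So at most one $n$ contributes to the section of $A_I$. Hence, for almost all $y$,

$$F_I(y)\le1+tn_0^m+(1+2t)\sum_{n\in\mathbb D}(2n)^{|I|}1_{H_{I,n}}(y).$$

The right side is integrable by (b).

(c) ⇒ (d). Let $\tau_I(x)$ be the least $N\in\mathbb D$ with $N^{|I|}\ge2F_I(x)$, or $\infty$ if there is none. Then $P^I\tau_I^{|I|}<\infty$. By (1.2) and Lemma 2.1(a), $E\|D_N(h1_{A_I})(x)\|\le N^{|I|}$ whenever $\tau_I(x)=N$. Define $\tau(x)=\tau_I(x_I)$ for $x\in A_I$, and put $h_N=h1_{\{\tau=N\}}$. On each $A_I$, use the triangle inequality in the coordinates belonging to $I$. This gives

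$$\sum_{N\in\mathbb D}E\|D_Nh_N\|\le\sum_I\sum_{N\in\mathbb D}N^{|I|}P^I\{\tau_I=N\}<\infty.\tag{3.2}$$

We also have $\sum_{N\in\mathbb D}(2N)^{|I|}P^I\{\tau_I>N/m\}<\infty$. By the Borel–Cantelli lemma, a.s. for all large $n$,

$$\max_{I_m^n}\tau(X_{i_1},\dots,X_{i_m})\le n/m.\tag{3.3}$$

Choose $N_0$ so that the terms with $N>N_0$ on the left of (3.2) add up to at most $\delta/12$. Let $v$ be the symmetrization of $1_{\{\tau\le N_0\}}$. By (3.3) and the symmetry of $h$, a.s. for all large $n$,

$$U_n((1-v)h)=\sum_{N_0<N\le n/m}U_nh_N,$$

and the same holds with $\sigma$ inserted on both sides. By Lemma 2.1(c), the upper limits of $\|U_n((1-v)h)\|$ and $r_n((1-v)h)$ are a.s. at most $\delta/2$.

By Lemma 2.1(b), $P^m(vF)=\sum_{N\le N_0}P^m\|h_N\|<\infty$. Take $w=v1_{\{vF\le b\}}$, with $b$ so large that $P^m((v-w)F)\le\delta/2$. Both $\|U_n((v-w)h)\|$ and $r_n((v-w)h)$ are at most $U_n((v-w)F)$. Hoeffding's strong law for a single integrable kernel now yields the two a.s. bounds in (d). The same law, applied to each $(1-w)f$, then gives $\|P^mh'\|\le\delta$.

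(d) ⇒ (a) is clear. □

## 4. The law of large numbers.

We can now prove the main theorem.

**THEOREM 4.1.** *Let $\mathscr F$ be a measurable class of symmetric $P^m$-integrable functions on $S^m$, with finite envelope and $\sup_{f\in\mathscr F}|P^mf|<\infty$. The following are equivalent:*

(i) *$\sup_{f\in\mathscr F}|U_nf-P^mf|\to0$ a.s.*

(ii) *Condition* (E) *holds and $\sup_{f\in\mathscr F}|U_nf-P^mf|\to0$ in probability.*

(iii) *Condition* (E) *holds and $n^{-1}\log\tilde N_n(\varepsilon)\to0$ in outer probability for all $\varepsilon>0$.*

The remainder $h'$ in Theorem 3.2(d) need not be small for $\tilde e_n$. So the usual truncation argument does not transfer the entropy condition to the bounded part $wh$. Instead we estimate $wh$ separately on each ball of a covering of the original class.

PROOF. (i) ⇒ (ii) follows from Theorem 3.2. In the other two implications (E) is assumed. Given $\delta>0$, take $w$ and $h'$ from Theorem 3.2(d), put $g=wh$, and let $b$ be a bound for $\|g\|$.

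(ii) ⇒ (iii). The variables $\|U_n\bar g\|$ are bounded by $2b$, and

$$\|U_n\bar g\|\le\|U_nh-P^mh\|+\|U_nh'\|+\delta.$$

Hence $\limsup_nE\|U_n\bar g\|\le2\delta$. Lemma 2.2 gives $\limsup_nr_n(g)\le C\delta$ a.s., and so $\limsup_nr_n(h)\le(C+1)\delta$ a.s. Since $\delta$ is arbitrary, $\rho_n:=r_n(h)\to0$ a.s.

Apply Proposition 2.4 to $T=\{(R_{n,i}f)_{i\le n}\colon f\in\mathscr F\}$, for which $r=n\rho_n$, with $u=\varepsilon n^{1/2}/4$. In the normalized $l_1$ distance, each translate has diameter at most $2L\rho_n+\varepsilon/2$. Thus a.s., for large $n$,

$$n^{-1}\log\tilde N_n(\varepsilon)\le16L^2\rho_n^2/\varepsilon^2\to0.$$

(iii) ⇒ (i). Fix the sample and cover $\mathscr F$ by $\tilde N_n(\delta)$ balls of $\tilde e_n$-radius $\delta$. For such a ball $\mathscr B$, with center $f_0$, and for $s=\pm1$, let

$$Z_{\mathscr B,s}=\sup_{f\in\mathscr B}\frac sn\sum_{i=1}^n\varepsilon_iR_{n,i}(wf).$$

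Write $wf=f_0+(f-f_0)-(1-w)f$. The contribution of $f_0$ has $E_\varepsilon$-mean zero, however large $f_0$ may be. Therefore

$$E_\varepsilon Z_{\mathscr B,s}\le\delta+r_n(h').$$

Changing one sign changes $Z_{\mathscr B,s}$ by at most $2b/n$. By the bounded differences inequality, $Z_{\mathscr B,s}-E_\varepsilon Z_{\mathscr B,s}$ is sub-Gaussian with variance parameter $b^2/n$. Taking the maximum over $\mathscr B$ and $s$, we obtain

$$r_n(g)\le\delta+r_n(h')+b\big(2n^{-1}\log(2\tilde N_n(\delta))\big)^{1/2}.$$

Since $r_n(g)\le b$, it follows that $\limsup_nEr_n(g)\le2\delta$. By Lemma 2.2, $\limsup_n\|U_n\bar g\|\le C\delta$ a.s. Hence $\limsup_n\|U_nh-P^mh\|\le(C+2)\delta$ a.s., and (i) follows. □

**COROLLARY 4.2.** *A VC-subgraph class that meets the standing assumptions satisfies the LLN if and only if it satisfies* (E).

PROOF. Necessity is part of Theorem 4.1. For sufficiency, take $w$ as in Theorem 3.2(d). The class $w\mathscr F$ is uniformly bounded, and it is VC-subgraph [van der Vaart and Wellner (1996), Lemma 2.6.18]. Such a class satisfies the LLN [Arcones and Giné (1993), Corollary 3.3]. Hence $\limsup_n\|U_nh-P^mh\|\le2\delta$ a.s. □

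## 5. Necessity of the $L_1$ entropy condition.

Let $\mathscr Q$ be the set of bounded probability densities with respect to $P$, with the metric of $L_\infty(P)$. Let $\mathscr Q_0$ be the set of $\phi\in\mathscr Q$ such that $\mathscr F$ satisfies the LLN when $P$ is replaced by $\phi P$.

**THEOREM 5.1.** *Let $\mathscr F$ be a countable class of symmetric functions on $S^m$ with finite envelope $F$ and $P^mF<\infty$. The following are equivalent:*

(a) *Condition* (1.3) *holds under $P$.*

(b) *$\mathscr Q_0=\mathscr Q$.*

(c) *$\mathscr Q_0$ is dense in some nonempty open subset of $\mathscr Q$.*

(d) *Under $P$, $\sup_nN_n(\varepsilon)<\infty$ a.s. for every $\varepsilon>0$.*

For $m=1$ this is part of the known theory of Glivenko–Cantelli classes [see Talagrand (1987)]. For general $m$ we use the Aldous–Hoover representation [Kallenberg (2005), Theorem 7.22]. It concerns random elements of a Borel space that are indexed by the finite sequences of distinct integers, and whose joint law is invariant under finite permutations of $\mathbb N$. It states that the entry at $(i_1,\dots,i_k)$ can be represented a.s. as $G_k((\xi_{\{i_r\colon r\in J\}})_{J\subset[k]})$. Here the $G_k$ are measurable, and the $\xi_J$, $J\subset\mathbb N$ finite, are i.i.d. uniform variables.

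PROOF. The implications (d) ⇒ (a) and (b) ⇒ (c) are trivial.

(a) ⇒ (b). Let $\phi\in\mathscr Q$ with $\phi\le b$. Attach to each $X_i$ an independent variable $V_i$, uniform on $[0,b]$, and keep $X_i$ if $V_i\le\phi(X_i)$. The points kept are i.i.d. with law $\phi P$, and their proportion tends to $1/b$. So $\phi\in\mathscr Q_0$ if and only if the class

$$\Big\{f(x_1,\dots,x_m)\prod_{r=1}^m1_{\{v_r\le\phi(x_r)\}}\colon f\in\mathscr F\Big\}\tag{5.1}$$

satisfies the LLN for the sample $\{(X_i,V_i)\}$. Its $\tilde e_n$-distances are at most the $e_n$-distances in $\mathscr F$, so Theorem 4.1 applies.

(c) ⇒ (d). The proof has four steps.

*Step 1: weighted classes.* For $\phi\in L_\infty(P)$ put $h_\phi(x)=\phi(x_1)\cdots\phi(x_m)h(x)$. We claim that

$$\gamma(\bar h_\phi)=0\qquad\text{for all }\phi\in L_\infty(P).\tag{5.2}$$

If $\phi\in\mathscr Q_0$, the LLN for (5.1) also holds in mean, by uniform integrability. Lemma 2.2(b) and Jensen's inequality in the $V_i$ then give $\gamma(\bar h_\phi)=0$.

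The set $\{\phi\colon\gamma(\bar h_\phi)=0\}$ is closed in $L_\infty(P)$ and invariant under scalar multiplication. By (c) it contains a nonempty open subset of $\mathscr Q$. That subset contains a density $\phi_0$ bounded away from zero, so the set contains an $L_\infty$-ball around $\phi_0$. For any $\phi$, the map $s\mapsto\bar h_{\phi_0+s(\phi-\phi_0)}$ is a polynomial of degree at most $m$. Its value at $s=1$ is thus a linear combination of its values at $m+1$ points near $0$. Since $\gamma$ is a seminorm, (5.2) follows.

From now on we use only (5.2). The countably many functions in $\mathscr F$ factor coordinatewise through a single measurable map $S\to[0,1]$. We may therefore assume that $S=[0,1]$ with its Borel sets.

*Step 2: oscillations.* Let $\mathscr P_k$ be the partition of $[0,1]^m$ into dyadic cubes of side $2^{-k}$, with the null cubes discarded. Regard $U_n$ as a random probability measure. Let $d_{n,k}(f)$ be the $L_1(U_n)$-distance from $f$ to the functions that are constant on each cube of $\mathscr P_k$. It is nonincreasing in $k$. Put

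$$\chi_k(x,y)=\sum_{Q\in\mathscr P_k}1_Q(x)1_Q(y)/P^m(Q),$$

and let $\omega_{n,k}(f)$ be the U-statistic of order $2m$ of the function $|f(x)-f(y)|\chi_k(x,y)$. With $0/0=0$, we have

$$d_{n,k}(f)\le\sum_{Q\in\mathscr P_k}\frac1{U_n(Q)}\iint_{Q\times Q}|f(x)-f(y)|\,dU_n(x)\,dU_n(y)\le2d_{n,k}(f).$$

Replacing the denominators by $P^m(Q)$ changes the middle term by at most $2U_nF\max_Q|U_n(Q)/P^m(Q)-1|$. Passing from all pairs of index tuples to disjoint pairs then changes it by $O(1/n)U_nF$, for fixed $k$. Consequently

$$d_{n,k}(f)-o(1)\le\omega_{n,k}(f)\le2d_{n,k}(f)+o(1),\tag{5.3}$$

where, for fixed $k$, the errors tend to zero a.s. and in mean, uniformly in $f$.

The reversed submartingale $\sup_f\omega_{n,k}(f)$ converges a.s. and in mean to a constant $\omega_k$. Suppose first that $\inf_k\omega_k=0$, and choose $k$ with $\omega_k<\varepsilon/4$. By (5.3), a.s. for large $n$, every $f$ lies within $\varepsilon/4$ of the ball of radius $U_nF+\varepsilon$ in a subspace of $L_1(U_n)$ of dimension at most $2^{km}$. The volume bound for covering numbers then gives (d).

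Suppose instead that $\inf_k\omega_k>2\alpha>0$. We derive a contradiction. By (5.3) there are $n_k\uparrow\infty$ and random functions $f_k\in\mathscr F$, depending measurably and symmetrically on $X_1,\dots,X_{n_k}$, such that $Ed_{n_k,k}(f_k)\ge\alpha$. Monotonicity in $k$ and (5.3) give

$$\liminf_kE\omega_{n_k,j}(f_k)\ge\alpha\qquad\text{for every }j.\tag{5.4}$$

*Step 3: a limiting array.* Let $\Psi$ be the countable set of dyadic step functions on $[0,1]$ with positive rational values. For an $m$-subset $e$ of $\mathbb N$, write $X_e=(X_i)_{i\in e}$. By tightness, along a subsequence,

$$\Big((X_i)_i,\ (f_k(X_e))_e,\ (P^m(f_k\phi^{\otimes m}))_{\phi\in\Psi}\Big)\to\big((X_i)_i,\ (W_e)_e,\ (\theta_\phi)_{\phi\in\Psi}\big)$$

in law. The law of $X=(X_i)_i$ does not depend on $k$. By Lusin's theorem, the convergence therefore persists if fixed measurable functions of $X$ are adjoined. In particular $|W_e|\le F(X_e)$ a.s. Put $e_1=[m]$ and $e_2=[2m]\setminus[m]$. Exchangeability, uniform integrability and (5.4) give

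$$E\big[|W_{e_1}-W_{e_2}|\,\chi_j(X_{e_1},X_{e_2})\big]\ge\alpha\qquad\text{for every }j.\tag{5.5}$$

Let $\mathscr E_N$ be the family of subsets of $[mN]$ that have exactly one element in each residue class modulo $m$. Passing to the limit also gives, a.s. for all $N$ and $\phi\in\Psi$,

$$\Big|N^{-m}\sum_{e\in\mathscr E_N}W_e\prod_{i\in e}\phi(X_i)-\theta_\phi\Big|\le\Big\|N^{-m}\sum_{e\in\mathscr E_N}\bar h_\phi(X_e)\Big\|.\tag{5.6}$$

The right side depends on $X$ alone, and it tends to zero in probability by (5.2).

The limiting family is invariant in law under finite permutations of $\mathbb N$. In its Aldous–Hoover representation, $\theta_\phi$ is a function of $\xi_\varnothing$, $X_i$ is a function of $(\xi_\varnothing,\xi_{\{i\}})$, and $W_e$ is a function of $(\xi_J)_{J\subset e}$. Given $\xi_\varnothing$, the $X_i$ are i.i.d., and by the strong law their conditional law is a.s. $P$.

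We show in Step 4 that, for almost every value of $\xi_\varnothing$, we have $W_e=G(X_e)$ a.s. for some function $G$ with $|G|\le F$. The conditional expectation given $\xi_\varnothing$ of the integrand in (5.5) is then at most $2P^m|G-P^m(G\mid\mathscr P_j)|$. This tends to zero as $j\to\infty$ and is bounded by $4P^mF$. By dominated convergence, that contradicts (5.5).

*Step 4: a change of measure.* Fix a typical value of $\xi_\varnothing$ and write $W=W_{[m]}$. The variables $\xi_J$, $J\neq\varnothing$, are conditionally independent given $X$. Let $\mathscr J$ be a nonempty family of nonempty subsets of $[m]$. For $J\in\mathscr J$, let $u_J=u_J(\xi_J,X_J)$ be bounded, with $E(u_J\mid X)=0$. For small real numbers $s_J$, consider the density

$$\prod_{J\in\mathscr J}\prod_{J'}\big(1+s_Ju_J(\xi_{J'},X_{J'})\big).$$

Here $J'$ runs over the subsets of $[mN]$ made up of one element from each residue class $r\in J$, and $X_{J'}$ is ordered by residue.

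This density has conditional mean one given $X$. Under the new measure, therefore, $X$ keeps its law and (5.6) still holds a.s. The summands on the left of (5.6) now have a common integrable law that does not depend on $N$, and summands with disjoint $e$ are independent. The proportion of intersecting pairs in $\mathscr E_N$ is $O(1/N)$. By truncation and Chebyshev's inequality, their average tends in probability to their common mean. So (5.6) gives

$$E\Big[W\prod_{r=1}^m\phi(X_r)\prod_{J\in\mathscr J}(1+s_Ju_J)\Big]=\theta_\phi$$

for all small $s_J$. The coefficient of $\prod_Js_J$ on the left must vanish.

Let $K=\bigcup_{J\in\mathscr J}J$. We are free to multiply $u_J$ by a bounded function of $X_J$, and $1/\phi$ is bounded. It follows that

$$E\Big[W\prod_{J\in\mathscr J}u_J\prod_{r=1}^m\phi_r(X_r)\Big]=0\tag{5.7}$$

when the $\phi_r$, $r\in K$, are arbitrary bounded functions and the $\phi_r$, $r\notin K$, all equal one $\phi\in\Psi$. By dominated convergence, $\phi$ can be any bounded nonnegative function. The left side of (5.7) is a multilinear form in $(\phi_r)_{r\notin K}$. It is symmetric, because permutations of $[m]$ that fix $K$ pointwise leave $W$ and the $u_J$ unchanged. By polarization, (5.7) holds for all bounded $\phi_1,\dots,\phi_m$.

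Finally, take bounded functions $b_J=b_J(\xi_J)$, $\varnothing\ne J\subset[m]$, and write $b_J=E(b_J\mid X)+u_J$. The first term is a function of $X_r$ if $J=\{r\}$, and is constant otherwise. Expanding the product and using (5.7) and conditional independence, we get

$$E\Big[W\prod_Jb_J\Big]=E\Big[W\prod_JE(b_J\mid X)\Big]=E\Big[E(W\mid X_1,\dots,X_m)\prod_Jb_J\Big].$$

By the monotone class theorem, $W=E(W\mid X_1,\dots,X_m)$ a.s. This is what Step 3 required. □

## 6. Examples.

In both examples $P$ is the uniform law on $(0,1)$.

(a) *A weighted distribution function.* Weighted Glivenko–Cantelli theorems for distribution functions of U-statistic structure were proved by Helmers, Janssen and Serfling (1988); see also Schneemeier (1993) and Arcones and Giné [(1993), Example 3.4]. We determine the exact condition for the product of two observations.

Let $\ell\colon(0,1]\to[e,\infty)$ be continuous and nonincreasing, and suppose that $q(s)=s\ell(s)$ is nondecreasing. Put

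$$f_s(x,y)=1_{\{xy\le s\}}/q(s),\qquad0<s\le1.$$

This is a measurable VC-subgraph class. Its envelope is $F=1/q(xy)$, and $P^2F=\int_0^1\log(1/s)\,ds/q(s)$.

**PROPOSITION 6.1.** *The class $\{f_s\}$ satisfies the LLN if and only if*

$$\int_0^1\frac{\log\ell(s)}{s\ell(s)}\,ds<\infty.\tag{6.1}$$

For instance, if $\ell(s)$ is of order $(\log(1/s))^a$ near $0$, the LLN holds exactly when $a>1$, whereas $P^2F<\infty$ requires $a>2$.

PROOF. Assume (6.1). Then $1/q$ is integrable, and

$$P^2f_s=\frac{1+\log(1/s)}{\ell(s)}\le1+\int_0^1\frac{du}{q(u)}.$$

By Corollary 4.2 it suffices to verify (E). Let $A_{\{1\}}=\{y\ge q(x)\}$ and $A_{\{2\}}=\{x\ge q(y)\}$. These sets are disjoint, and we let $A_{\{1,2\}}$ be the rest of the square. Since $q(xy)\ge yq(x)$,

$$\int_{A_{\{1,2\}}}F\,dP^2\le2\int_0^1\int_x^{q(x)}\frac{dy\,dx}{yq(x)}=2\int_0^1\frac{\log\ell(x)}{q(x)}\,dx<\infty.$$

The section of $A_{\{1\}}$ at $x$ is empty unless $q(x)<1$. In that case let $G_n$ be the empirical distribution function of the second sample. With $u=\min(s/x,1)$ we have $q(s)\ge uq(x)$, and so

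$$\|D_n(h1_{A_{\{1\}}})(x)\|\le\frac1{q(x)}\sup_{q(x)\le u\le1}\frac{G_n(u)}u.$$

The process $G_n(u)/u$ is a reversed martingale. By Doob's $L_2$ inequality, the supremum has mean at most $2(1+1/(nq(x)))^{1/2}$. Taking $n=\lceil1/q(x)\rceil$ gives $F_{\{1\}}\le1+4/q$. The same bound holds for $F_{\{2\}}$, which proves (E).

Conversely, assume the LLN. Since $F$ is finite, the means are bounded, and so (3.1) holds for some $t\ge1$. Put $V=n^2\min_{i\le n}X_i^{(1)}\min_{j\le n}X_j^{(2)}$. Then $M_nh\ge1/q(V/n^2)$. The density of $n\min_{i\le n}X_i$ is at least $1/e$ on $(0,1)$, so

$$\Pr\{V\le v\}\ge e^{-2}v\log(1/v),\qquad0<v<1.$$

Let $\ell_n=\ell(n^{-3})$ and $v_n=1/(2t\ell_n)$. If $v_n\ge1/n$, then $V\le v_n$ implies $M_nh>tn^2$. The terms $v_n\log(1/v_n)$ with $v_n<1/n$ are summable over $\mathbb D$ in any case. Hence (3.1) gives $\sum_{n\in\mathbb D}(\log\ell_n)/\ell_n<\infty$. This implies (6.1), because $(\log z)/z$ decreases on $[e,\infty)$. □

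(b) *Moments of the envelope.* For any $P$ and any class that meets the standing assumptions, the LLN implies $P^mF^{1/m}<\infty$. Indeed, $M_nh$ dominates the maximum of the $n$ independent variables $F(X_i^{(1)},\dots,X_i^{(m)})$. So (3.1) gives $\sum_{n\in\mathbb D}nP^m\{F>tn^m\}<\infty$.

No stronger moment condition is necessary. Let $m\ge2$ and let $G\ge0$ be any finite Borel function with $PG^{1/m}<\infty$. For each set $T\subset(0,1)$ with $m-1$ elements, put

$$f_T(x)=\sum_{r=1}^mG(x_r)1_{\{\{x_j\colon j\ne r\}=T\}}.$$

Then $P^mf_T=0$, and $F(x)=\max_rG(x_r)$ almost everywhere. By the Marcinkiewicz strong law,

$$\sup_TU_nf_T\le\binom nm^{-1}\sum_{i=1}^nG(X_i)\to0\quad\text{a.s.}$$

In particular, (E) is strictly weaker than $P^mF<\infty$ for every $m\ge2$.
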